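# Expressing the Copies of a Small Graph by Linear Programs

Claude

*Autonomous unpublished manuscript*

The copies of a graph $H$ in the complete graph $K_n$ span a polytope. We ask when this polytope has a linear program of polynomial size, and when the program can be made symmetric. We answer both questions for all graphs with at most $n^{1-\varepsilon}$ nodes, where $\varepsilon>0$ is fixed. A symmetric program exists iff a bounded number of nodes cover all edges of $H$. An unrestricted program exists iff $H$ has bounded treewidth and a bounded number of nodes cover all but $O(\log n)$ edges. For planar graphs with at most $n^{1/3}$ nodes, we determine both minimum sizes up to a constant factor in the exponent.

## 1. Introduction

Let $H$ be a graph, the *pattern*, which may depend on $n$. Let $P_n(H)$ be the convex hull of the characteristic vectors of the subgraphs of $K_n$ that are isomorphic to $H$. Optimizing over this polytope amounts to finding a cheapest copy of $H$ in an edge-weighted complete graph. A linear program (LP), possibly with extra variables, *expresses* $P_n(H)$ if its feasible set projects onto it. The LP is *symmetric* if each relabelling of $K_n$ extends to a permutation of the variables that preserves the feasible set.

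Yannakakis [Y] showed that symmetric LP's need exponential size for two patterns, the perfect matching and the Hamilton circuit. He also raised the issue of what asymmetry can gain. Both polytopes are now known to be hard without the symmetry assumption [FMPTW, R]. On the other hand, Kaibel, Pashkovich, and Theis [KPT] found that asymmetry does help if the same patterns are shrunk. Matchings and cycles with $\log n$ edges need symmetric LP's of size $n^{\Omega(\log n)}$, while color coding [AYZ] gives asymmetric ones of polynomial size.

These results concern particular patterns. Which features of $H$ are responsible for them? Could some other pattern profit from symmetry, or from asymmetry, in an unforeseen way? We answer these questions for all patterns with at most $n^{1-\varepsilon}$ nodes. Three parameters matter:

- $\tau$, the least number of nodes that cover all edges of $H$;
- $\mathrm{tw}$, the treewidth of $H$;
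- $\lambda$, the least $k$ such that at most $k$ nodes cover all but at most $k\log n$ edges of $H$.

In this range, a symmetric LP of polynomial size exists iff $\tau$ is bounded, and an unrestricted one exists iff $\mathrm{tw}$ and $\lambda$ are bounded. It follows that the examples of [KPT] are extremal in this range: a polynomial size LP can always be replaced by a symmetric one of size $n^{O(\log n)}$. For planar patterns with at most $n^{1/3}$ nodes, the two minimum sizes are $n^{\Theta(\tau)}$ and $n^{\Theta(\mathrm{tw}+\lambda)}$. No complexity assumptions are used. Patterns that fill most of $K_n$ are outside our results.

Classifications by pattern are known for other tasks, such as finding graph factors [KH] and spanning trees of a given shape [PY]. The parameter $\tau$ governs the parameterized complexity of counting copies [CM], and the size of symmetric algebraic circuits that count sublinear bipartite patterns [DPS]. Such counting bounds do not carry over to LP's: matchings in $K_{n,n}$ are hard to count, but their polytope has a small symmetric LP. Treewidth governs the correlation polytopes of graphs in a proper minor-closed class [AFHMS], where the variables are labelled by the graph itself.

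The main difficulty here is that the variables carry no such labels. They record which edges are used, but not which node of $H$ lies where, so a gadget built for one part of $H$ may be occupied by another. The same difficulty arises for subgraph isomorphism [CGL]. We deal with it by using quantities that all copies share, namely the number of nodes, the matching number, and the sum of the squared degrees, to identify faces of $P_n(H)$.

Section 2 gives the upper bounds and a lemma on faces. Section 3 treats patterns of large treewidth. Sections 4 and 5 treat patterns of bounded degree and sparse patterns; there we find the matching polytope in $P_n(H)$ with enough symmetry for the argument of [Y] to apply. Section 6 assembles the classification.

## 2. Preliminaries

The pattern $H$ has $h\ge2$ nodes, none of them isolated, and $n\ge4h$. We call the nodes of $K_n$ *positions*. Logarithms are binary unless indicated, and we put

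$$N=\lfloor n/h\rfloor,\qquad \beta=\lfloor\log_4N\rfloor .$$

Thus there is room for $N$ positions per node of $H$.

The *size* of an LP is its number of variables plus constraints. Let $L$ and $L_{\rm sym}$ be the minimum sizes of an LP and of a symmetric LP expressing $P_n(H)$. Clearly $n\le L\le L_{\rm sym}$. Let $\mathrm{xc}(P)$ be the least number of inequalities in an LP expressing a polytope $P$. This number does not increase when we pass to a face or an affine image. We use three known bounds.

**(A)** [R] The perfect matching polytope $PM_w$ of $K_w$ has $\mathrm{xc}(PM_w)=2^{\Omega(w)}$.

**(B)** [KW] The polytope $COR_d=\mathrm{conv}\{zz^T:z\in\{0,1\}^d\}$ has $\mathrm{xc}(COR_d)\ge(3/2)^d$.

**(C)** [PP, Main Theorem 4] There is a constant $D_0$ such that, for all large $k$, some graph with $k$ nodes and maximum degree at most $D_0$ has a vertex packing (stable set) polytope with $\mathrm{xc}=2^{\Omega(k)}$.

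We begin with the upper bounds. They combine unions of polytopes [B], color coding [AYZ, KPT], and LP's for dynamic programs [MRC].

**Proposition 1.** $L_{\rm sym}\le n^{\tau+O(1)}$.

*Proof.* Let $C$ be a minimum vertex cover. For each injective placement $\phi$ of $C$, take a variable $\alpha_\phi\ge0$. For each node $u\notin C$ and position $p\notin\phi(C)$, take a variable $y_{\phi up}\ge0$. Impose

$$\sum_\phi\alpha_\phi=1,\qquad \sum_p y_{\phi up}=\alpha_\phi,\qquad \sum_u y_{\phi up}\le\alpha_\phi .$$

Since assignment polytopes are integral, the solutions are the convex combinations of placements of $H$. Every edge meets $C$, so the edge variables are linear functions of $\alpha$ and $y$. The LP is symmetric. ∎

**Proposition 2.** $L\le n^{O(\mathrm{tw}+2^\lambda)}$. *If $H$ is planar, then* $L\le n^{O(\mathrm{tw}+\lambda)}$.

*Proof.* Let $X$ be a set of nodes as in the definition of $\lambda$. Let $R$ consist of the nonisolated nodes of $H-X$, so that $\rho=|R|\le2\lambda\log n$. By Proposition 1 we may assume $\rho>0$. The remaining nodes have all their neighbors in $X$, and fall into $q\le2^\lambda$ classes according to their neighborhoods. If $H$ is planar, then $q\le6\lambda$: by Euler's formula, at most $3\lambda$ classes have two neighbors and at most $2\lambda$ have more.

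Take $2^{O(\rho)}\log n$ colorings of the positions with $\rho$ colors, such that every $\rho$-set gets distinct colors in one of them [AYZ]. Fix a coloring and a placement of $X$. By [B], it suffices to express the convex hull of the copies that extend this placement and give $R$ distinct colors.

Take a nice tree decomposition of $H[R]$ of width at most $\mathrm{tw}$, with empty root and leaf bags. A *state* consists of a placement of the bag outside the positions of $X$, a set of colors, and a vector in $\{0,\dots,n\}^q$. The transitions are as follows.

- A leaf has the empty set and the zero vector.
- Introducing a node extends the placement.
- A join requires equal placements and disjoint color sets. It unites the sets and adds the vectors.
- Forgetting a node at position $p$ adds the color of $p$, which must be new, to the set. It also adds a nonnegative integer vector $a$. Here $a_j$ is the number of nodes of class $j$ to be put on the other free positions of that color, and we require that there be room for them.

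At the root, the vector must list the class sizes.

Take a nonnegative variable for each transition, with sum 1 at each tree node. Require that parent and child give the same total weight to each state of the child. Sampling from the root downwards shows that the solutions are the convex combinations of complete runs.

For each forgetting transition, with variable $\alpha$, add variables $y_{jp'}\ge0$ for the free positions $p'$ in question. Require $\sum_{p'}y_{jp'}=a_j\alpha$ and $\sum_jy_{jp'}\le\alpha$. These transportation polytopes are integral. Hence a sampled run can be completed, color by color, to a copy of $H$ with the prescribed expectations.

Finally, the edge variables are affine in the new ones. An edge meeting $R$ is counted when its first end in $R$ is forgotten, and the edges from $X$ to the classes are counted by $y$. The total size is $n^{O(\mathrm{tw}+\lambda+q)}$. ∎

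We turn to faces. Let $\mathcal T$ be a nonempty set of copies, $T$ a uniformly random member, and $F(\mathcal T)$ the smallest face of $P_n(H)$ containing $\mathcal T$. The mean of $T$ lies in the relative interior of this face. So there is a random copy $G$ such that

- the possible values of $G$ are exactly the vertices of $F(\mathcal T)$, and
- every edge has the same probability in $G$ as in $T$.

Call an edge at a position $p$ a *tether* of $p$ if every member of $\mathcal T$ that uses $p$ contains the edge.

**Lemma 1.** *Suppose that every position used in $\mathcal T$ has a tether.*

(a) *Every position has the same probability in $G$ as in $T$. Whenever $G$ uses a position, it contains all its tethers.*

(b) *If each position $p$ has the same degree $d(p)$ in all members of $\mathcal T$ that use it, then it has degree $d(p)$ whenever $G$ uses it.*

*Proof.* If $p$ is used in $\mathcal T$ and has tether $e$, then

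$$\Pr[p\in G]\ge\Pr[e\in G]=\Pr[e\in T]=\Pr[p\in T].$$

Both $G$ and $T$ always have $h$ nodes. Summing over $p$ shows that equality holds throughout, which gives (a).

For (b), let $o(p)$ be 1 if $G$ uses $p$ and 0 otherwise. Since $G$ is isomorphic to $H$,

$$\sum_p\big(\deg_G p-d(p)o(p)\big)^2=\sum_{v\in H}(\deg_Hv)^2-2\sum_pd(p)\deg_Gp+\sum_pd(p)^2o(p).\tag{1}$$

By (a), the right-hand side has the same expectation for $G$ as for $T$, and for $T$ it is zero. ∎

## 3. Patterns of Large Treewidth

Let $\Gamma_k$ be the grid on $\{0,\dots,k-1\}^2$ with all diagonals from $(x,y+1)$ to $(x+1,y)$ added, and with the corner $(k-1,k-1)$ joined to all other boundary nodes. Let $\Pi_k$ be $\Gamma_k$ plus a node adjacent to all others. Fomin, Golovach, and Thilikos [FGT] proved that every connected graph whose treewidth is large enough in terms of $k$ contracts to $K_k$, $\Gamma_k$, or $\Pi_k$. A connected planar graph contracts to $\Gamma_k$ once its treewidth exceeds a fixed multiple of $k$.

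**Theorem 1.** *There is a function $f$ such that $\mathrm{tw}\ge f(g)$ implies $L\ge(3/2)^{g\beta}$. For planar patterns one can take $f(g)=O(g)$.*

*Proof.* We keep some nodes fixed and let groups of the others move, an idea used for grids and walls in [CGL]. The main point is that the intended copies form a face. The encoding by blocks of bits in the last step is in the spirit of [GHT].

*Step 1.* Apply [FGT] to a component of largest treewidth. Use $k=\max(2g^2,2g+4)$ in general and $k=2g+4$ in the planar case. We choose disjoint connected sets $B_{ij}$, $1\le i,j\le g$, each with at least two nodes.

If the component contracts to $K_k$, merge the branch sets into $g^2$ groups of at least two. These groups are pairwise adjacent.

Otherwise, for $0\le i,j\le g$, let $B_{ij}$ be the union of the branch sets of $\{2i+1,2i+2\}\times\{2j+1,2j+2\}$.

The sets $B_{ij}$ with $i,j\ge1$ are *mobile*, and all other nodes are *fixed*. In both cases every fixed node has a fixed neighbor.

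Let $A=\{0,1\}^\beta\times\{0,1\}^\beta$, so that $|A|\le N$. Give each fixed node one position, and each mobile node $v$ the positions $(v,a)$, $a\in A$. Call $B_{ij}\times\{a\}$ a *layer*. Let $\mathcal T$ consist of the copies obtained by choosing one layer for each mobile set.

*Step 2.* We show that the vertices of $F(\mathcal T)$ are exactly the members of $\mathcal T$.

An edge of $H$ within a layer, or between fixed nodes, is a tether of both its ends. By Lemma 1, the copy $G$ contains all fixed nodes, uses each layer entirely or not at all, and gives each of its positions the degree of the corresponding node of $H$. Let $m_B$ be the number of layers that $G$ uses for a mobile set $B$. Then $\mathbb E\,m_B=1$. We claim that $m_B=1$ always.

Consider first the clique case. For distinct mobile sets $B,B'$, choose an edge $uv$ between them. The number of edges of $G$ between positions of $u$ and positions of $v$ is at most $m_Bm_{B'}$, and it has mean 1. Hence $\mathrm{Cov}(m_B,m_{B'})\ge0$. But $\sum_B|B|m_B$ is constant, so

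$$0=\mathrm{Var}\sum_B|B|m_B\ \ge\ \sum_B|B|^2\,\mathrm{Var}\,m_B .$$

In the grid case, use induction on $(i,j)$ in lexicographic order. Choose a node $v\in B_{i-1,j}$ with a neighbor in $B_{ij}$. The node $v$ and all its neighbors outside $B_{ij}$ are fixed or lie in earlier sets, so $G$ uses exactly one position for each of them. The position of $v$ can therefore reach degree $\deg_Hv$ only if $m_{B_{ij}}\ge1$. As the mean is 1, the claim follows.

Since $G$ uses only edges that occur in $\mathcal T$, it is contained in a member of $\mathcal T$. It has equally many edges, so it equals that member.

*Step 3.* Pass to a smaller face by setting edge variables to zero. In this way we require that

- the layers of $B_{ij}$ and $B_{i,j+1}$ agree in the first coordinate;
- the layers of $B_{ij}$ and $B_{i+1,j}$ agree in the second coordinate;
- the two coordinates of the layer of $B_{ii}$ are equal.

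The surviving copies correspond to strings $z=(z_1,\dots,z_g)\in\{0,1\}^{g\beta}$, with $B_{ij}$ in layer $(z_i,z_j)$. The indicator of a layer is an edge variable, and each entry of $zz^T$ is a sum of such indicators. So the face maps onto $COR_{g\beta}$, and (B) applies. ∎

## 4. Patterns of Bounded Degree

Let $W$ be a set of even size $w$. We say that $P_n(H)$ *contains* $PM_w$ if the symmetric group of $W$ acts on the positions so that

1. for each position there are at most two elements of $W$ such that every permutation fixing them fixes the position, and
2. some invariant face of $P_n(H)$ has an affine map onto $PM_w$ that commutes with the action.

**Lemma 2.** *If $P_n(H)$ contains $PM_w$ and $w\le\sqrt n$, then $L\ge2^{\Omega(w)}$ and $L_{\rm sym}\ge n^{\Omega(w)}$.*

*Proof.* We may assume that $w$ is large. The first bound follows from (A). For the second we use three facts from the proof of Theorem 1 in [Y].

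(i) A symmetric LP of size $s$ can be replaced by a system $Az=b$, $z\ge0$, with $s'=O(s)$ variables and the same projection. The system has solutions $z(G)$, one projecting to each copy $G$, such that each function $G\mapsto z_i(G)$ is invariant under a subgroup of $S_n$ of index at most $s'$. (This is Steps 1 and 2 there. The argument uses only that $S_n$ is transitive on the copies.)

(ii) A subgroup of index at most $\binom nk$, with $k<n/4$, contains all even permutations that fix a certain set of at most $k$ points (Claim 2 there).

(iii) Suppose that a system $Az=b$, $z\ge0$, has solutions $z(M)$ projecting to the perfect matchings $M$ of $K_w$. Suppose that each function $M\mapsto z_i(M)$ is invariant under the permutations fixing some set of fewer than $w/4$ nodes. Then the system does not express $PM_w$ (Steps 3 and 4 there).

Let $k=\lfloor w/9\rfloor$, and suppose that $s'\le\binom nk$. Each $z_i$ is then invariant under the even permutations fixing a set $S_i$ of at most $k$ positions. It is invariant under the odd ones too, because we can compose with a transposition of two positions outside $S_i$ and $G$.

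Add to the system an equation defining the face, and add nonnegative variables for its image. The result expresses $PM_w$. Let $z(M)$ be the average of the solutions for those vertices of the face that map to $M$. A permutation of $W$ that fixes at most $2k$ suitable elements fixes $S_i$ pointwise, and so preserves $z_i(M)$. Each new variable depends on two elements of $W$. Since $2k<w/4$, this contradicts (iii). Hence $s'>\binom nk=n^{\Omega(w)}$. ∎

Two kinds of deletion are always available.

**Lemma 3.** *Delete from $H$ either some components, or all nodes of degree above some threshold. Let $j$ be the number of deleted nodes, and let $H'$ be the rest without its isolated nodes. If $P_{n-j}(H')$ contains $PM_w$, then so does $P_n(H)$.*

*Proof.* Reserve $j$ positions. In the first case, fix all edge variables at these positions so that they hold the deleted components. In the second case, maximize the sum of their degrees; the maximum is attained exactly when they hold the nodes above the threshold. Either face projects onto $P_{n-j}(H')$ and is invariant under all permutations of the other positions. ∎

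Note that these deletions do not decrease $N$.

**Theorem 2.** *For every $\Delta$ there is a $c>0$ with the following property. If $H$ has $m$ edges and maximum degree at most $\Delta$, then $P_n(H)$ contains $PM_{2r}$ whenever $1\le r\le cm$ and $4r^2\le N$.*

*Proof.* We give two constructions and then show that one of them applies. In both, $W$ is a set of $2r$ positions. Every other position that we use is indexed by at most two elements of $W$, which defines the action. At most $4r^2h\le n$ positions are needed.

**Claim 1.** *If $H$ consists of $r$ disjoint copies of a connected graph $K$, then $P_n(H)$ contains $PM_{2r}$.*

*Proof.* Let $K_0$ be an end block of $K$, with $s\ge2$ nodes. Let $z$ be its cut node, or any of its nodes if $K=K_0$, and let $y$ be a neighbor of $z$ in $K_0$. Let $R$ be $K$ without the nodes of $K_0-z$.

Start with the complete graph on $W$. At each $u\in W$ attach a separate copy of $R$, with $u$ in the role of $z$. For each ordered pair $(u,v)$ of distinct elements, add a separate copy of $K_0-\{z,y\}$, joined to $u,v$ as to $z,y$. Consider the face of the copies of $H$ that lie in this host graph.

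We show that each copy of $K$ in the host has at least two nodes in $W$. For any graph, let $\varphi$ count the edges in blocks with at least $s$ nodes. This count is monotone under taking subgraphs, and $\varphi(K)>\varphi(R)$. Delete from the host all of $W$ except one node $u$. The component of $u$ is a copy of $R$ with some graphs of fewer than $s$ nodes attached at $u$. Every other component is a subgraph of $R$ or has fewer than $s$ nodes. So all components have $\varphi\le\varphi(R)$, and none contains $K$.

Each of the $r$ components of a copy of $H$ therefore has exactly two nodes in $W$, and the edges inside $W$ form a matching. Requiring $r$ such edges defines an invariant face. Every perfect matching of $W$ occurs in it. ∎

Now let $\Delta\ge2$ be the maximum degree of $H$. A *dumbbell* is a subgraph consisting of a path with at least one inner node, together with $\Delta-1$ further leaves at each of its two ends.

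**Claim 2.** *If $H$ has $r$ disjoint dumbbells, then $P_n(H)$ contains $PM_{2r}$.*

*Proof.* Call a node outside the dumbbells *stranded* if all its neighbors lie in dumbbells. Assign each stranded node to one adjacent dumbbell. We use the following positions.

- Each $u\in W$ has $\Delta-1$ leaf positions of its own.
- For each dumbbell and each ordered pair $(u,v)$ of distinct elements of $W$, there are separate positions for the inner nodes of its path and for its stranded nodes.
- Each remaining node outside the dumbbells has one fixed position.

Let $\mathcal T$ consist of the copies obtained by dividing $W$ into ordered pairs, one for each dumbbell. The ends of a dumbbell go to its pair, and its leaves go to their leaf positions in a fixed order. Its inner and stranded nodes go to the positions reserved for that dumbbell and pair.

Every position has a tether. An edge from $u\in W$ to one of its leaf positions tethers both ends. An inner position is tethered by both its path edges. A stranded position is tethered by an edge to its dumbbell. A fixed node has a fixed neighbor.

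By Lemma 1(a), the copy $G$ contains each reserved path entirely or avoids its inner positions. It also contains all $\Delta-1$ leaf edges at each $u\in W$. Since its maximum degree is $\Delta$, at most one reserved path of $G$ ends at $u$. The expected number of such paths is 1, so there is exactly one. The paths thus define a perfect matching of $W$, whose characteristic vector is linear in the variables of their first edges. This maps the invariant face $F(\mathcal T)$ onto $PM_{2r}$. ∎

We finish by induction on $\Delta$, with constants depending on $\Delta$. Claim 1 covers $\Delta=1$. For $\Delta\ge2$, mark the nodes of degree $\Delta$. If at most $m/(2\Delta)$ nodes are marked, delete them. At least $m/2$ edges remain, and Lemma 3 and induction apply.

Otherwise put $\kappa=\Delta^2+2$. Among any $\kappa$ nodes, two are at distance at least 3. There are two cases.

Suppose that half of the marked nodes lie in components with fewer than $\kappa$ marked nodes. Then there are at least $m/(4\Delta\kappa)$ components, and at least $m/(8\Delta\kappa)$ of them have at most $8\Delta\kappa$ edges. So $\Omega(m)$ components are isomorphic. Keep $r$ of them, and apply Lemma 3 and Claim 1.

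Suppose instead that half of the marked nodes lie in the other components. In a rooted spanning tree of each, repeatedly cut off a minimal rooted subtree with at least $\kappa$ marked nodes. Such a subtree has at most $\Delta\kappa$ marked nodes, so we obtain $\Omega(m)$ disjoint connected sets. In each set, choose two marked nodes at distance at least 3 in $H$, and a shortest path between them in the subgraph induced by the set. This path and the other neighbors of its ends form a dumbbell.

The paths are disjoint, so two of these dumbbells can meet only in a leaf of one of them. Each has $2\Delta-2$ leaves, and each node lies in at most $\Delta+1$ of them. Their intersection graph therefore has bounded average degree, and $\Omega(m)$ of them are pairwise disjoint. Apply Claim 2. ∎

## 5. Sparse Patterns

For an integer $t\ge1$, call $H$ *$t$-sparse* if every minor with $k$ nodes has at most $tk$ edges. Graphs of treewidth at most $t$ are $t$-sparse, and planar graphs are 3-sparse. Graphs that exclude a fixed minor are $t$-sparse for some fixed $t$ [M].

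Let $H$ be $t$-sparse. Among its maximum matchings choose one, $M$, whose set $C$ of covered nodes has the least total degree. Put $\nu=|M|$, so that $\nu\le\tau\le2\nu$. The remaining nodes form an independent set $I$. Counting edges between $C$ and the nodes of high degree in $I$ shows that, for $\theta>t$,

$$|\{u\in I:\deg u>\theta\}|\le \frac{2t\nu}{\theta-t}.\tag{2}$$

For an integer $b\ge1$, choose for each $v\in C$ a set $S_v$ of at most $b$ neighbors in $I$. Choose these sets pairwise disjoint and with the largest possible total size, denoted $m_b$. Let $X_b$ consist of the nodes $v$ with $|S_v|=b$. By maximality, every neighbor of a node in $C\setminus X_b$ lies in $C\cup\bigcup_vS_v$. Hence

$$|X_b|\le m_b/b,\quad\text{and at most }t(2\nu+m_b)\text{ edges meet }C\setminus X_b.\tag{3}$$

When $m_b$ is much larger than $\nu$, we can make the stars compete for their leaves. Given lists $\mathcal A_1,\dots,\mathcal A_q$ of subsets of a set $W$, with repetitions allowed, take one coordinate for each list entry. The *partition polytope* of the lists is the convex hull of the selections, one entry from each list, that partition $W$.

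**Lemma 4.** *For all positive integers $t$ and $D$ there are an integer $K\ge1$ and a $c>0$ with the following property. If $H$ is $t$-sparse and $m_b\ge K\nu$, then there are integers $d_1,\dots,d_q\in[D,b]$ with $\sum d_i\ge cm_b$ such that:*

(a) *If $0\le d_i'\le d_i$, $|W|=\sum d'_i$, and each $\mathcal A_i$ lists at most $N$ subsets of $W$ of size $d'_i$, then the partition polytope is a projection of a face of $P_n(H)$.*

(b) *$P_n(H)$ contains $PM_{2r}$ whenever $D\ge2$, $1\le r\le q$, and $4r^2\le N$.*

*Proof.* There are four steps. We select the stars, force each center to appear exactly once, remove the common neighbors of centers, and encode the lists.

*Step 1.* Discard from the sets $S_v$ the nodes of degree above $2t$. By (2) there are at most $2\nu$ of them. Of the rest, keep only those with the most frequent degree $\delta\le2t$.

Independently for each edge of $M$, with probability $1/2$ declare a random one of its ends a *center*. Keep a node $u\in S_v$ only if $v$ is a center and $u$ has no neighbor in any other edge of $M$ that contains a center. This happens with probability at least $2^{-2t-1}$. Fix an outcome that keeps at least the expected number of nodes, and drop the centers whose sets are now empty.

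Remove one node from each remaining $S_v$ and call it the *token* of $v$. Let $U$ be the union of what is left of the sets $S_v$. Then

$$|U|\ge\frac{m_b-2\nu}{t\,2^{2t+2}}-\nu.\tag{4}$$

*Step 2.* For each edge of $M$ that contains a center, take $N$ disjoint pairs of positions, the *slots* of that center. For each other edge of $M$, take a single slot. For each node of $I$, take one position and identify it with the node. Every position $p$ so chosen stands for a node of $H$, whose degree we denote by $d(p)$. Set to zero all edge variables that meet other positions. A slot is *open* in a copy if it is an edge of the copy.

At most $\nu$ slots are open. Pass to the face where exactly $\nu$ are. The open slots then form a maximum matching, so the total degree of the slot positions is at least $\sum_{v\in C}\deg_Hv$. Pass to the face where equality holds. Now no position of a closed slot is used, and the other $h-2\nu$ nodes of the copy fill $I$.

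On this face the indicator $o(p)$ is affine: it is 1 on $I$, and equals the slot's edge variable elsewhere. So expression (1) is affine and nonnegative. Pass to the face where it vanishes. Every used position $p$ now has degree $d(p)$.

Impose three further conditions:

- All single slots are open.
- Two positions outside $U$ may be adjacent only if they stand for adjacent nodes.
- Each token $u$ is adjacent to every used position $p$ that stands for a neighbor of $u$.

The last condition is the equality case of $x_{up}\le o(p)$. We obtain a face $\Phi_0$, which contains the natural copies of $H$. It is invariant under permutations of $U$ and under permutations of the slots of each center.

If a center had two open slots, its token would have degree above $\delta$. Since $\nu$ slots are open, each center has exactly one. Thus each node of $H-U$ has exactly one representative in every copy in $\Phi_0$, and we call it by the same name. By its degree and the second condition, each center $v$ has at least $|S_v|$ neighbors in $U$.

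*Step 3.* A *linkage* in a copy is a simple graph $\Lambda$ on the centers, together with distinct nodes $u_e\in U$, one for each edge $e$ of $\Lambda$, such that $u_e$ is adjacent to both ends of $e$. Over all copies in $\Phi_0$, choose a copy $G_0$ and a linkage with as many edges as possible.

Let $\Phi_1$ consist of the copies in $\Phi_0$ that have this same linkage. This is a face, because adjacency of a given node of $U$ to a given center is a linear function with values 0 and 1 on the vertices of $\Phi_0$. Let $U'$ be $U$ without the nodes $u_e$. The face $\Phi_1$ is invariant under permutations of $U'$ and of the slots of each center. By maximality:

(∗) In every copy in $\Phi_1$, two centers that are not adjacent in $\Lambda$ have no common neighbor in $U'$.

The graph $\Lambda$ is a minor of $H$. It therefore has at most $t\nu$ edges and can be colored with $2t+1$ colors. The nodes $u_e$ have total degree at most $2t^2\nu$.

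For each center $v$, let $d_v$ be the minimum of $b$ and the number of its neighbors in $U'$ in $G_0$. Ignore the centers with $d_v<D$. Among the others, take a color class $v_1,\dots,v_q$ of largest total weight, and write $d_i=d_{v_i}$. Then

$$\sum_i d_i\ge\frac{|U|-2t^2\nu-D\nu}{2t+1}.$$

By (4), this is at least $cm_b$ if $K$ is large enough in terms of $t$ and $D$.

*Step 4.* Choose a set $W_i\subseteq U'$ of $d'_i$ neighbors of $v_i$ in $G_0$. These sets are disjoint by (∗), and we identify their union with $W$. Assign the entries of $\mathcal A_i$ to distinct slots of $v_i$, and close its other slots. Require that, when a slot is open, its center position $p$ be adjacent to every element $u$ of its entry. This is again the equality case of $x_{up}\le o(p)$, so it defines a face.

By (∗), the entries selected by a copy in this face are disjoint. Their sizes add up to $|W|$, so they partition $W$. Conversely, any selection that partitions $W$ is realized from $G_0$: permute $W$ to carry each $W_i$ to the selected entry, and permute the slots accordingly. Projecting on the slot variables proves (a).

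For (b), let $\mathcal A_1,\dots,\mathcal A_r$ each list all pairs of a $2r$-set $W$, and let the other lists consist of the empty set. Permutations of $W$ act on $W$ and on the slots indexed by pairs, and they preserve the face. Adding the $r$ slot variables of each pair maps the face onto $PM_{2r}$. ∎

**Theorem 3.** *Fix $t$ and $\varepsilon>0$. If $H$ is $t$-sparse and $h\le n^{1-\varepsilon}$, then*

$$L_{\rm sym}\ge n^{\Omega(\min(\tau,\sqrt N))}\qquad\text{and}\qquad L\ge2^{\Omega(\min(\lambda\log n,\sqrt N))}.$$

*Proof.* We first show that $P_n(H)$ contains $PM_{2r}$ whenever $1\le r\le c'\nu$ and $4r^2\le N$, for some $c'>0$ depending on $t$. Take $K$ from Lemma 4 with $D=2$, and let $b=8K$.

If $m_b\ge K\nu$, then Lemma 4(b) applies with $q\ge cm_b/b\ge c\nu/8$.

If $m_b<K\nu$, then (2) and (3) show that the number of nodes of degree above $\theta$ is at most

$$\frac{\nu}{8}+\frac{2t(2+K)\nu}{\theta}+\frac{2t\nu}{\theta-t}.$$

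For a large constant $\theta$ this is at most $\nu/2$. Deleting these nodes leaves at least $\nu/2$ edges of $M$, so Lemma 3 and Theorem 2 apply.

Lemma 2 now gives the bound on $L_{\rm sym}$, and also

$$L\ge2^{\Omega(\min(\nu,\sqrt N))}.\tag{5}$$

Next take $b=\beta=\Theta(\log n)$. Every edge meets $C$, so (3) gives

$$\lambda\log n=O(\nu+m_\beta+\log n).\tag{6}$$

Take $K$ from Lemma 4 with $D=D_0$. If $m_\beta<K\nu$, the theorem follows from (5), (6), and $L\ge n$. Otherwise it suffices to prove $L\ge2^{\Omega(m_\beta)}$, and we may assume that $m_\beta$ is large.

Let $Q$ be the graph from (C) with $\sum_i\lfloor d_i/D_0\rfloor=\Omega(m_\beta)$ nodes. Divide its nodes into sets $V_i$ of sizes $\lfloor d_i/D_0\rfloor$. Let $W$ have two elements $e^+,e^-$ for each edge $e$ of $Q$. An entry of $\mathcal A_i$ is specified by

- a sign for each pair $(v,e)$ with $v\in V_i$ and $e$ incident to $v$, the two signs of an edge being opposite if both its ends lie in $V_i$; and
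- a set of marked nodes of $V_i$, all of whose signs are positive.

The entry consists of the elements $e^\pm$ named by the signs. Its size is $d'_i=\sum_{v\in V_i}\deg_Qv\le d_i$, and the list has at most $4^{d_i}\le N$ entries.

A selection partitions $W$ iff the two ends of every edge have opposite signs. The marked nodes are then independent in $Q$, and every independent set arises in this way. So the partition polytope maps linearly onto the vertex packing polytope of $Q$. Lemma 4(a) and (C) finish the proof. ∎

## 6. The Classification

**Theorem 4.** *Fix $\varepsilon>0$, and let $H_n$ be a sequence of patterns with at most $n^{1-\varepsilon}$ nodes.*

(a) *The polytopes $P_n(H_n)$ have symmetric LP's of polynomial size iff $\tau$ is bounded.*

(b) *They have LP's of polynomial size iff $\mathrm{tw}$ and $\lambda$ are bounded.*

*Proof.* Propositions 1 and 2 give sufficiency. Conversely, suppose that $L$ is polynomial, as it is under either hypothesis. Since $\beta=\Omega(\log n)$, Theorem 1 shows that the treewidth is bounded. The patterns are therefore $t$-sparse for a fixed $t$. As $\sqrt N/\log n\to\infty$, Theorem 3 shows that $\lambda$ is bounded. If $L_{\rm sym}$ is polynomial, it also shows that $\tau$ is bounded. ∎

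**Corollary 1.** *If a sequence of patterns as in Theorem 4 has LP's of polynomial size, then $L_{\rm sym}=n^{\Theta(\tau)}\le n^{O(\log n)}$.*

*Proof.* The treewidth is bounded, and $\tau\le\lambda+\lambda\log n=O(\log n)$. Apply Proposition 1 and Theorem 3. ∎

**Theorem 5.** *Let $H$ have at most $n^{1/3}$ nodes.*

(a) *If $H$ excludes a fixed minor, then $L_{\rm sym}=n^{\Theta(\tau)}$ and $L_{\rm sym}\le L^{O(\log n)}$, with constants depending on the minor.*

(b) *If $H$ is planar, then $L=n^{\Theta(\mathrm{tw}+\lambda)}$.*

*Proof.* The pattern is $t$-sparse for a fixed $t$. Both $\tau\le h$ and $\lambda\log n\le th+\log n$ are $O(\sqrt N)$. Theorem 3 therefore gives $L_{\rm sym}\ge n^{\Omega(\tau)}$ and $L\ge n^{\Omega(\lambda)}\ge2^{\Omega(\tau)}$. With Proposition 1 this proves (a). For planar patterns, Theorem 1 adds $L\ge n^{\Omega(\mathrm{tw})}$, and Proposition 2 gives the matching upper bound. ∎

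**Examples.** For patterns with at most $n^{1/3}$ nodes, Theorem 5 gives the following exponents of $n$, up to constant factors.

| Pattern | Symmetric LP | Unrestricted LP |
|---|---|---|
| Matching, cycle, or binary tree with $k$ edges | $k$ | $1+k/\log n$ |
| $k$ disjoint stars with $d$ leaves each | $k$ | $1+k\min(1,d/\log n)$ |
| $g\times g$ grid | $g^2$ | $g+g^2/\log n$ |

Thus $\sqrt{\log n}$ stars with $\sqrt{\log n}$ leaves each have a polynomial LP, but no symmetric one of polynomial size. If each star has $\log n$ leaves instead, asymmetry saves at most a constant factor in the exponent.

## 7. Open Problems

(1) Our constructions need spare positions. Extend the classification to patterns with up to $n$ nodes. Complementation in $K_n$ preserves both minimum sizes, so the answer must treat a spanning pattern and its complement alike.

(2) Is $L_{\rm sym}=n^{\Theta(\tau)}$ for every pattern with at most $n^{1/3}$ nodes, with no excluded minor? In general we have shown only that the exponent tends to infinity with $\tau$.

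(3) Can $f$ in Theorem 1 be taken linear for all patterns? Can the term $2^\lambda$ in Proposition 2 be replaced by $\lambda$?
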